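\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Terms}{\mathcal{T}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\sort}{\mathit{sort}}
\newcommand{\Least}{\mathit{Least}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\fz}{\mathsf{0}}

\title{On Recognizing Ground Instances of Linear Constrained Terms\\
by Match Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
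Inductive proofs about constrained rewrite systems use automata for the
ground instances of a finite set of linear constrained terms. Nishida, Sakai
and Nakano gave a construction intended to make such a constrained tree
automaton deterministic, complete, and constraint-complete. This paper
obtains these properties by a simpler construction, verified by one short
induction. A state is a match set together with a bit, each left-hand side
has two complementary rules, and no satisfiability test is needed. We also
show that the original automaton, as printed, can be incomplete and miss
instances, and we prove it correct once some omitted states are restored.
\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}

Inductive theorem proving for constrained rewriting~\cite{BJ08,sakata} has to
determine whether all ground instances of a term are reducible. This question
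can be approached through complements of constrained patterns~\cite{NKN25},
or through \emph{constrained tree automata} (CTAs)~\cite{CTA}, whose rules
test constraints on subterms. For the latter approach, Nishida, Sakai and
Nakano~\cite{NSN13} associate a CTA with each finite set $T$ of linear
constrained terms (see also the earlier report~\cite{report}). Their main
result, Theorem~13, states that this CTA is deterministic, complete, and
constraint-complete, and recognizes the set $G(T)$ of ground instances. They
order constrained patterns by generality, close them under satisfiable meets,
and derive six families of rules from the least general ones. The existence
of such a CTA can also be deduced from a general normalization theorem for
CTAs~\cite{CTA}. We use neither result.

This paper gives a direct proof that such a CTA can be constructed, for every
such $T$ and every structure interpreting the constraints
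(Section~\ref{sec:main}). The point is that a node never needs to know
\emph{which} constraints hold at its children. It only needs to know which
subpatterns match them. The constraints therefore affect nothing but
acceptance, and one disjunction decides that. The order on constrained
patterns, the meets, the least general elements and all satisfiability and
validity tests disappear. Determinism and completeness come down to the fact
that exactly one of $\Phi$ and $\neg\Phi$ holds.

Theorem~13 of~\cite{NSN13} is worded for one particular automaton, and in
this literal form it is false, because the formal definition leaves out some
necessary states. Section~\ref{sec:repair} gives a counterexample and proves
the theorem for that automaton with the states restored.
Section~\ref{sec:main} does not depend on this.

The ingredients of the proof are known. Match sets and their bottom-up
computation come from Hoffmann and O'Donnell~\cite{HO82}, and amount to the
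subset construction for tree automata~\cite{TATA}. The wildcard for
interpretable terms, the translation of variables into positions, and the use
of accepting and non-accepting copies of a state are taken
from~\cite{NSN13}. Pairing a guard with its negation is a standard way to
complete an automaton. Our contribution is to combine these so that no
satisfiable Boolean combinations of constraints have to be enumerated, as
they are in~\cite{NSN13} and, under the name of minterms, in algorithms for
symbolic automata~\cite{DV14}.

%----------------------------------------------------------------------
\section{Preliminaries}

This section fixes the setting, which is that of~\cite{NSN13}.

Let $\cF$ and $\cG$ be finite signatures, $\Sigma=\cF\cup\cG$, and
$\Terms(\Sigma)$ the set of ground terms over $\Sigma$. The terms in
$\Terms(\cG)$ are called \emph{interpretable}. We write $t|_\pi$ for the
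subterm of $t$ at position $\pi$, and allow $n=0$ in $f(t_1,\dots,t_n)$. A
\emph{constraint} is a quantifier-free formula $\phi$ over $\cG$ and a set
$\cP$ of predicate symbols; its set of variables is $\Var(\phi)$. Truth,
satisfiability and validity refer to a fixed, arbitrary structure $\cS$ for
$\cG$ and $\cP$.

A \emph{guard} is a constraint whose variables have the form
$\langle\pi\rangle$, with $\pi$ a position. A guard $\psi$ is \emph{defined
on} a ground term $t$ if $t|_\pi$ exists and is interpretable for each
$\langle\pi\rangle\in\Var(\psi)$. In this case $\psi$ \emph{holds on} $t$,
written $t\models\psi$, if replacing each $\langle\pi\rangle$ by $t|_\pi$
gives a formula true in $\cS$. We shall evaluate guards only where they are
defined, so the convention for the other case does not matter.

\begin{definition}
A \emph{CTA} $\cA=(Q,Q_f,\Delta)$ has a finite set $Q$ of states, a set
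$Q_f\subseteq Q$ of final states, and a finite set $\Delta$ of rules
$f(q_1,\dots,q_n)\xrightarrow{\psi}q$, where $f\in\Sigma$ is $n$-ary,
$q_1,\dots,q_n,q\in Q$, and $\psi$ is a guard. Inductively, such a rule is
\emph{available} at a ground term $t=f(t_1,\dots,t_n)$ if each $t_i$ reaches
$q_i$, and $t$ \emph{reaches} $q$ (usually written $t\to_\cA^*q$) if the
guard of some available rule with target $q$ holds on $t$. A state is
\emph{accessible} if some ground term reaches it. The language $L(\cA)$
consists of the ground terms that reach a final state. We call $\cA$
\begin{itemize}
\item \emph{deterministic} if no ground term reaches two different states,
\item \emph{complete} if each ground term reaches a state, and
\item \emph{constraint-complete} if, for each ground term $t$, the guards of
      all rules available at $t$ are defined on $t$.
\end{itemize}
\end{definition}

\begin{definition}
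A \emph{constrained term} $r_{[\phi]}$ consists of a term $r$ over $\Sigma$
that is linear (no variable occurs twice) and a constraint $\phi$ whose
variables occur in $r$. Its \emph{ground instances} are the ground terms
$r\theta$ such that $x\theta$ is interpretable for all $x\in\Var(\phi)$ and
$\cS\models\phi\theta$. For a set $T$ of constrained terms, $G(T)$ is the set
of all ground instances of its members.
\end{definition}

%----------------------------------------------------------------------
\section{Recognizing Ground Instances by Match Sets}
\label{sec:main}

Fix a finite set $T$ of constrained terms. We first separate each member of
$T$ into a pattern and a guard.

\begin{definition}\label{def:pattern}
A \emph{pattern} is a ground term over $\Sigma$ and two new constants $*$ and
$\square$. A pattern $u$ \emph{matches}
$t=f(t_1,\dots,t_n)\in\Terms(\Sigma)$ if
\begin{itemize}
\item $u=*$, or
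\item $u=\square$, $f\in\cG$, and $\square$ matches every $t_i$, or
\item $u=f(u_1,\dots,u_n)$ and every $u_i$ matches $t_i$.
\end{itemize}
Thus $\square$ matches exactly the interpretable terms.

Given $r_{[\phi]}\in T$, form $u$ from $r$ by replacing the variables of
$\phi$ by $\square$ and all other variables by $*$. Form $\psi$ from $\phi$
by replacing each variable by $\langle\pi\rangle$, where $\pi$ is its
position in $r$. Let $C$ be the set of the resulting pairs $(u,\psi)$, and
let $P$ consist of $\square$ and all proper subterms of their patterns. The
\emph{match set} and the \emph{test} of a ground term $t$ are
\[
 m(t)=\{v\in P\mid v\text{ matches }t\},
 \qquad
 \Phi(t)=\bigvee\{\psi\mid (u,\psi)\in C,\ u\text{ matches }t\}.
\]
The disjuncts are listed in a fixed order, and the empty disjunction is
$\bot$.
\end{definition}

\begin{lemma}\label{lem:local}
Let $t=f(t_1,\dots,t_n)$ be a ground term.
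\begin{enumerate}
\item[(a)] $\Phi(t)$ is defined on $t$, and it holds on $t$ iff $t\in G(T)$.
\item[(b)] $m(t)$ and $\Phi(t)$ can be computed from $f$ and
           $m(t_1),\dots,m(t_n)$ alone.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(u,\psi)\in C$ come from $r_{[\phi]}$. As $r$ is linear, $u$ matches
$t$ iff $t=r\theta$ for some $\theta$ that maps $\Var(\phi)$ to interpretable
terms. In that case $\theta$ maps the variable at position $\pi$ to $t|_\pi$.
So $\psi$ is defined on $t$, and $t\models\psi$ iff $\cS\models\phi\theta$.
Now take the disjunction over the pairs whose pattern matches $t$.

(b) Let $u$ be in $P$ or be the pattern of a pair in $C$. To decide whether
$u$ matches $t$, the three clauses of Definition~\ref{def:pattern} inspect
only $f$ and whether certain members of $P$ match the $t_i$.
\end{proof}

The automaton stores the match set and the outcome of the test.

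\begin{definition}\label{def:main}
Let $\cM=\{m(t)\mid t\in\Terms(\Sigma)\}\subseteq 2^P$. The CTA $\cA_T$ has
states $\cM\times\{0,1\}$ and final states $\cM\times\{1\}$. For each
left-hand side $l=f((M_1,b_1),\dots,(M_n,b_n))$ it has exactly the two rules
\[
 l\xrightarrow{\ \Phi(t)\ }(m(t),1),
 \qquad
 l\xrightarrow{\ \neg\Phi(t)\ }(m(t),0),
\]
where $t=f(t_1,\dots,t_n)$ is any ground term with $m(t_i)=M_i$ for all $i$.
By Lemma~\ref{lem:local}(b), the choice of $t$ is irrelevant.
\end{definition}

\begin{theorem}\label{thm:main}
For every finite set $T$ of (linear) constrained terms and every structure
$\cS$, the CTA $\cA_T$ is deterministic, complete, and constraint-complete,
and $L(\cA_T)=G(T)$. It is computable from $\cF$, $\cG$ and $T$, without
reference to $\cS$.
\end{theorem}

\begin{proof}
Put $b(t)=1$ if $t\in G(T)$, and $b(t)=0$ otherwise. We show by induction
that $t=f(t_1,\dots,t_n)$ reaches $(m(t),b(t))$ and no other state. By the
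induction hypothesis for the $t_i$, exactly two rules are available at $t$,
namely those displayed in Definition~\ref{def:main} with
$(M_i,b_i)=(m(t_i),b(t_i))$. By Lemma~\ref{lem:local}(a), both guards are
defined on $t$, the first holds iff $b(t)=1$, and the second holds iff
$b(t)=0$. This completes the induction and gives all four properties.

To compute $\cM$, start from the empty set and close it under the operations
$(m(t_1),\dots,m(t_n))\mapsto m(f(t_1,\dots,t_n))$ of
Lemma~\ref{lem:local}(b), including those for constants $f$. This terminates
since $2^P$ is finite. The same lemma then yields the rules.
\end{proof}

\begin{example}\label{ex:main}
We take the input of~\cite[Example~14]{NSN13}. Let $\cF=\{\ff\}$ with $\ff$
unary, let $\cG=\{\fz,\fs\}$ denote zero and successor on the natural
numbers with their usual order, and let
$T=\{\ff(x)_{[x\le\fz]},\ \ff(\fs(x))_{[x\ge\fz]}\}$. Then
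\[
 C=\{(\ff(\square),\ \langle1\rangle\le\fz),\
     (\ff(\fs(\square)),\ \langle1.1\rangle\ge\fz)\},
 \qquad P=\{\square,\fs(\square)\}.
\]
The match sets are $\emptyset$, $\{\square\}$ and $P$, and the following
table describes all of $\cA_T$.
\[
\begin{array}{l|c|c}
 \text{symbol and match set of the argument} & m(t) & \Phi(t)\\ \hline
 \fz & \{\square\} & \bot\\
 \fs(\{\square\}),\ \fs(P) & P & \bot\\
 \fs(\emptyset),\ \ff(\emptyset) & \emptyset & \bot\\
 \ff(\{\square\}) & \emptyset & \langle1\rangle\le\fz\\
 \ff(P) & \emptyset & \langle1\rangle\le\fz\ \vee\ \langle1.1\rangle\ge\fz
\end{array}
\]
The states $(\{\square\},1)$ and $(P,1)$ are targets only of rules with guard
$\bot$ and can be dropped. The other four correspond to the four states
obtained in~\cite{NSN13}.
\end{example}

%----------------------------------------------------------------------
\section{Repairing the Original Construction}
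\label{sec:repair}

This section treats the particular automaton of~\cite{NSN13}. We begin by
restating Definitions 4, 6, 8--10 and 12 of that paper.

A \emph{sorted pattern} is a ground term $u$ over $\Sigma$ and the
\emph{wildcards} $\square$ and $\blacksquare$. Put $\sort(u)=\square$ if
$u\in\Terms(\cG\cup\{\square\})$, and $\sort(u)=\blacksquare$ otherwise. Let
$\sqsubseteq$ be the least relation such that $\sort(u)\sqsubseteq u$, and
$f(u_1,\dots,u_n)\sqsubseteq f(v_1,\dots,v_n)$ whenever all
$u_i\sqsubseteq v_i$. It is a partial order in which comparable patterns have
the same sort. We read $u\sqsubseteq v$ as ``$u$ is below $v$''. The partial
operation $\sqcap$ is given by $\sort(u)\sqcap u=u\sqcap\sort(u)=u$ and
$f(u_1,\dots,u_n)\sqcap f(v_1,\dots,v_n)=f(u_1\sqcap v_1,\dots,u_n\sqcap v_n)$.
It satisfies
\begin{equation}\label{eq:meet}
 u\sqsubseteq w\text{ and }v\sqsubseteq w
 \quad\Longleftrightarrow\quad
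 u\sqcap v\text{ exists and }u\sqcap v\sqsubseteq w.
\end{equation}
Indeed, if $u$ is a wildcard, both sides say that $u=\sort(v)$ and
$v\sqsubseteq w$, and likewise if $v$ is one. Otherwise both sides require
$u,v,w$ to have the same root, and induction applies to the arguments.

A \emph{version} of a pattern of Section~\ref{sec:main} is obtained by
replacing each occurrence of $*$ by $\square$ or $\blacksquare$. A pattern
matches a ground term $t$ iff one of its versions is below $t$.

\begin{definition}[after \cite{NSN13}]\label{def:labels}
Let $U$ consist of the pairs $(u',\psi)$ such that $(u,\psi)\in C$ and $u'$
is a version of $u$. Let $B$ be the set of proper subterms, other than
wildcards, of the patterns in $U$. The \emph{generators} are
\begin{itemize}
\item the pairs $(v,\top)$ with $v\in B\cup\{\square,\blacksquare\}$, and
\item for each $(u,\psi)\in U$, those of $(u,\psi)$ and $(u,\neg\psi)$ whose
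      guard is satisfiable.
\end{itemize}
The \emph{labels} are obtained by closing the generators under \emph{meets}:
from $(u,\phi)$ and $(v,\chi)$ form $(u\sqcap v,\phi\wedge\chi)$, provided
that the pattern exists and the guard is satisfiable. Write
$(u,\phi)\sqsubseteq(v,\chi)$ if $u\sqsubseteq v$,
$\Var(\phi)\subseteq\Var(\chi)$, and $\chi\Rightarrow\phi$ is valid. Labels
below each other are identified, which leaves finitely many. A label is
\emph{accepting} if it is above a member of $U$. For a sorted pattern $w$,
let $\Least(w)$ be the set of $\sqsubseteq$-maximal (least general) elements
among the labels whose pattern is below $w$.
\end{definition}

\begin{definition}[after \cite{NSN13}]\label{def:original}
Let $K$ be the set of patterns of labels that are above a member of $B$. For
a label $\ell=(u,\phi)$, put $\bar u=u$ if $u\in K$ and $\bar u=\sort(u)$
otherwise. Its \emph{target} $\tau(\ell)$ is $\tilde q_{\bar u}$ if $\ell$ is
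accepting and $q_{\bar u}$ otherwise. Let
\begin{align*}
 Q_f&=\{\tilde q_u\mid u\in K\text{ is the pattern of an accepting label}\}
      \cup\{\tilde q_{\sort(u)}\mid(u,\psi)\in U,\ u\notin K\},\\
 Q^+&=Q_f\cup\{q_u\mid u\in K\cup\{\square,\blacksquare\}\},\\
 Q^-&=Q^+\setminus\{q_u\mid u\in K,\ \tilde q_u\in Q_f\}.
\end{align*}
The CTA $\cA^\pm$ has states $Q^\pm$, final states $Q_f$, and all rules
\[
 f(\dot q_{w_1},\dots,\dot q_{w_n})\xrightarrow{\ \phi\ }\tau(\ell),
 \qquad \ell=(u,\phi)\in\Least(f(w_1,\dots,w_n)),
\]
whose states lie in $Q^\pm$. Each $\dot q$ stands for $q$ or $\tilde q$.
\end{definition}

The automaton printed in~\cite[Definition~12]{NSN13} is $\cA^-$. Its set
$Q_0$ is $\{q_u\mid u\in K\}$, and its six families of rules are the cases of
$\tau$. It omits $q_u$ for $u\in K$ as soon as $\tilde q_u$ is present,
although a term of shape $u$ may violate the constraint. The informal outline
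preceding that definition does not make this omission.

\begin{example}\label{ex:counter}
Over the structure of Example~\ref{ex:main}, let
$T=\{\fs(\fs(x))_{[x\ge\fs(\fz)]}\}$. Put $u=\fs(\fs(\square))$ and
$\psi=(\langle1.1\rangle\ge\fs(\fz))$. The labels are $(\square,\top)$,
$(\blacksquare,\top)$, $(\fs(\square),\top)$, $(u,\psi)$ and $(u,\neg\psi)$.
Hence $K=\{\fs(\square),u\}$, $Q_f=\{\tilde q_u\}$ and $q_u\notin Q^-$. In
$\cA^-$, the term $\fs(\fz)$ reaches only $q_{\fs(\square)}$, and the only
rule with left-hand side $\fs(q_{\fs(\square)})$ has guard $\psi$. This guard
fails on $\fs(\fs(\fz))$, which therefore reaches no state. Consequently,
neither does $\fs(\fs(\fs(\fz)))\in G(T)$. So $\cA^-$ is not complete, and
$L(\cA^-)\ne G(T)$.
\end{example}

Restoring the omitted states is the only repair needed. As in
Section~\ref{sec:main}, the proof names the state of each term in advance.

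\begin{theorem}\label{thm:repair}
For every finite set $T$ of (linear) constrained terms, $\cA^+$ is
deterministic, complete, and constraint-complete, and $L(\cA^+)=G(T)$.
\end{theorem}

\begin{proof}
Let $t$ be a ground term. If $(u,\phi)$ is a label or a member of $U$, and
$u\sqsubseteq t$, then $\phi$ is defined on $t$. This holds for $U$ and the
generators by Lemma~\ref{lem:local}(a), and passes to meets
by~\eqref{eq:meet}. Say that $(u,\phi)$ \emph{covers} $t$ if $u\sqsubseteq t$
and $t\models\phi$. The labels covering $t$ form a finite set that contains
$(\sort(t),\top)$. By~\eqref{eq:meet}, any two of them have a meet, which
covers $t$ and is above both. So there is a greatest label $\lambda(t)$
covering $t$. We shall show that $t$ reaches exactly $\tau(\lambda(t))$.

\smallskip
\emph{(i) $\tau(\lambda(t))$ lies in $Q^+$, and it is final iff $t\in G(T)$.}
By Lemma~\ref{lem:local}(a), $t\in G(T)$ iff some member of $U$ covers $t$.
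Such a member is a generator, hence below $\lambda(t)$; conversely, every
member of $U$ below $\lambda(t)$ covers $t$. So $t\in G(T)$ iff $\lambda(t)$
is accepting. Targets of non-accepting labels lie in $Q^+\setminus Q_f$. The
target of an accepting label $(u,\phi)$ lies in $Q_f$. This is immediate if
$u\in K$. If $u\notin K$, take $(u',\psi)\in U$ below the label, and note
that $u'\notin K$ and $\sort(u')=\sort(u)$.

\smallskip
\emph{(ii) $\lambda(t)$ belongs to $\Least(t)$, and no other member of
$\Least(t)$ covers $t$.}
A member covering $t$ is below $\lambda(t)$, hence equal to it by maximality.
Now choose $\ell\in\Least(t)$ above $\lambda(t)$; it suffices to show that
$\ell$ covers $t$. Write $\ell$ as a meet of generators. Their patterns are
below $t$ by~\eqref{eq:meet}. Suppose that the guard $\chi$ of one of them
fails on $t$. Then the pair with the same pattern and the opposite guard is a
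generator covering $t$, so it is below $\lambda(t)$ and below $\ell$. The
guard of $\ell$ thus implies both $\chi$ and $\neg\chi$, contradicting its
satisfiability.

\smallskip
\emph{(iii) Let $w(t)$ be the subscript of $\tau(\lambda(t))$. If
$t=f(t_1,\dots,t_n)$ and $w'=f(w(t_1),\dots,w(t_n))$, then
$\Least(w')=\Least(t)$.}
For every ground term $t$ we have
\begin{equation}\label{eq:remember}
 v\sqsubseteq w(t)\iff v\sqsubseteq t
 \qquad\text{for all }v\in B\cup\{\square,\blacksquare\}.
\end{equation}
The forward direction and the case of wildcards follow from
$w(t)\sqsubseteq t$. If $v\in B$ and $v\sqsubseteq t$, then
$(v,\top)\sqsubseteq\lambda(t)$. So the pattern of $\lambda(t)$ is above $v$,
lies in $K$, and equals $w(t)$. This proves~\eqref{eq:remember}.

The pattern of a generator is a wildcard or has all its arguments in
$B\cup\{\square,\blacksquare\}$. Since $\sort(w')=\sort(t)$, and
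by~\eqref{eq:remember} for the $t_i$, it is below $w'$ iff it is below $t$.
By~\eqref{eq:meet} the same holds for the pattern of every label, which
gives (iii).

\smallskip
Finally, assume inductively that each $t_i$ reaches exactly
$\tau(\lambda(t_i))$. By (iii), the rules available at $t$ are those given by
the labels in $\Least(t)$, so their guards are defined on $t$. By (i) and
(ii), $t$ reaches exactly $\tau(\lambda(t))$, and this state is final iff
$t\in G(T)$.
\end{proof}

Every rule of $\cA^-$ is a rule of $\cA^+$. Hence $\cA^-$ is always
deterministic and constraint-complete, and $L(\cA^-)\subseteq G(T)$, with
equality whenever $\cA^-$ is complete.

One aim of~\cite{NSN13} is to avoid superfluous states. In this respect the
simpler construction loses at most a factor of two.

\begin{corollary}\label{cor:size}
If $\cA^+$ has $N$ accessible states, then $\cA_T$ has at most $N$ accessible
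states and at most $2N$ states in total.
\end{corollary}

\begin{proof}
All versions of members of $P$ lie in $B\cup\{\square,\blacksquare\}$. So,
by~\eqref{eq:remember}, the state that $t$ reaches in $\cA^+$ determines
$m(t)$. It also determines whether $t\in G(T)$, and hence the state that $t$
reaches in $\cA_T$. This gives the first bound. The second follows because,
for each $M\in\cM$, at least one of $(M,0)$ and $(M,1)$ is accessible.
\end{proof}

%----------------------------------------------------------------------
\section{Conclusion}

Match sets with one acceptance bit give a deterministic, complete, and
constraint-complete CTA for the ground instances of any finite set of linear
constrained terms. The construction is purely syntactic, so it remains
effective when satisfiability of constraints is undecidable. The automaton
of~\cite{NSN13} has the same three properties and the same language once its
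omitted states are restored.

Every match set in $\cA_T$ is realized by a ground term, but one of its two
states may still be inaccessible. We have not addressed the detection of such
states, or the intersection emptiness problem in which these automata are
used.

%----------------------------------------------------------------------
\begin{thebibliography}{9}

\bibitem{BJ08}
A.~Bouhoula \& F.~Jacquemard (2008):
\emph{Automated Induction with Constrained Tree Automata}.
In: Proc.\ IJCAR 2008, LNCS 5195, Springer, pp.~539--554.

\bibitem{TATA}
H.~Comon, M.~Dauchet, R.~Gilleron, F.~Jacquemard, D.~Lugiez, C.~L\"oding,
S.~Tison \& M.~Tommasi (2007):
\emph{Tree Automata Techniques and Applications}. Online book.

\bibitem{DV14}
L.~D'Antoni \& M.~Veanes (2014):
\emph{Minimization of Symbolic Automata}.
In: Proc.\ POPL 2014, ACM.

\bibitem{HO82}
C.~M.~Hoffmann \& M.~J.~O'Donnell (1982):
\emph{Pattern Matching in Trees}.
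Journal of the ACM 29(1), pp.~68--95.

\bibitem{report}
Y.~Nakano, N.~Nishida, M.~Sakai, T.~Sakabe \& K.~Kusakari (2013):
\emph{Construction of Constrained Tree Automata Recognizing Ground Instances
of Constrained Terms}.
IEICE Technical Report SS2012-47, 112(373), pp.~7--12. In Japanese.

\bibitem{NKN25}
N.~Nishida, M.~Kojima \& Y.~Nakamura (2025):
\emph{Difference of Constrained Patterns in Logically Constrained Term
Rewrite Systems (Full Version)}. arXiv:2507.04080.

\bibitem{CTA}
N.~Nishida, F.~Nomura, K.~Kurahashi \& M.~Sakai (2012):
\emph{Constrained Tree Automata and their Closure Properties}.
In: Proc.\ 1st International Workshop on Trends in Tree Automata and Tree
Transducers, pp.~24--34.

\bibitem{NSN13}
N.~Nishida, M.~Sakai \& Y.~Nakano (2013):
\emph{On Constructing Constrained Tree Automata Recognizing Ground Instances
of Constrained Terms}. arXiv:1311.5567.

\bibitem{sakata}
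T.~Sakata, N.~Nishida, T.~Sakabe, M.~Sakai \& K.~Kusakari (2009):
\emph{Rewriting Induction for Constrained Term Rewriting Systems}.
IPSJ Transactions on Programming 2(2), pp.~80--96. In Japanese.

\end{thebibliography}

\end{document}
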